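# Attainable rates of adaptive tracking for bounded reference signals under quantized observations

Claude

*Autonomous unpublished manuscript*

**Summary.** This paper studies the mean square tracking error, at each time instant, of finite impulse response systems observed through fixed thresholds. The order is arbitrary, the plant has no zero on the unit circle, and no set containing its parameter is known. The reference is any bounded deterministic signal, available $O(\ln^2k)$ steps ahead. The noise is i.i.d. with zero mean, finite variance and a known density that is locally bounded away from zero. We construct a controller whose mean square estimation error and excess tracking error are both $O\big(1/(\sqrt k+\lambda_k)\big)$, where $\lambda_k$ is the least eigenvalue of the Gram matrix of the reference. Under an additional regularity condition on the density, we then give a necessary and sufficient condition on the reference for a prescribed tracking rate, monotone and satisfying a doubling condition, to be attainable with mean square bounded inputs. If the condition holds, one controller attains the rate for every such plant. Otherwise every controller fails for almost every plant, even with exact output measurements.

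**Keywords:** adaptive tracking control, quantized observations, non-persistent excitation, convergence rate, lower bounds.

## 1 Introduction

A controller that reads its plant through a few thresholds has to learn from coarse data generated by its own actions. In a tracking problem the reference signal therefore plays two roles. Its past determines which combinations of the parameters have been learned, and its present value determines which combination is needed. This paper describes how these two roles fix the attainable tracking accuracy.

Adaptive tracking with binary sensors was solved for first-order plants in [2], and for higher-order finite impulse response (FIR) plants with periodic references in [3, 4]. Kong and Wang [1] removed periodicity for second-order minimum-phase plants with several thresholds. They assume a persistently exciting reference and a known convex compact set of minimum-phase parameters. Their main theorem gives a mean square estimation error $O(1/k)$ when a gain inequality holds, and slower rates otherwise. They deduce that $J(k)=\mathbb E(y(k)-y^*(k))^2$ tends to the noise variance $\sigma^2$. They leave open both higher orders and the removal of their projection set.

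Three other works are close to ours. Zhang, Zhao and Guo [5] proved logarithmic prediction regret without excitation, for bounded regressors and a known parameter set. Their estimation bound holds almost surely and contains a logarithmic factor. Zhang and Guo [6] treated stable minimum-phase plants with poles and arbitrary bounded references, and bounded the accumulated squared tracking error by $O(k^{1/2+\epsilon})$ almost surely. Li, Shao, Zhang and Zhao [7] gave an asymptotically efficient recursive estimator without a prior parameter set, for Gaussian noise and bounded persistently exciting regressors.

These results do not determine the rate of $J(k)$ when the reference is not exciting. Two difficulties remain.

- Accumulated bounds say little about a given instant. Section 5 exhibits a reference for which logarithmic regret rules out $J(k)-\sigma^2=o(1/\ln k)$, although $O(k^{-1/2})$ is attainable.
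- A sharp rate requires an estimation bound with no logarithmic loss, in a norm that may be badly conditioned, for closed-loop data with no prior bound.

Under the assumptions of Section 2, the contributions are as follows.

i) *Model and problem.* We treat FIR plants of any known order and all bounded deterministic references, without excitation or a prior parameter set. Using a short preview, we replace the minimum-phase condition by the absence of zeros on the unit circle. The latter is necessary for tracking all bounded references with bounded inputs.

ii) *Method.* Deterministic probing pulses are applied only when excitation is lacking. A weighted comparison between the closed-loop Gram matrix and a deterministic one then bounds every moment of the normalized estimation error.

iii) *Results.* One controller has estimation and excess tracking errors $O(1/(\sqrt k+\lambda_k))$. For persistently exciting references this is $O(1/k)$, at every order and with no gain inequality. Our main result, Theorem 4, characterizes the attainable rates for each reference. We know of no earlier characterization of this kind.

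Several ingredients are borrowed: diminishing and occasional probing [8, 9], stable inversion with preview [10], updating when a determinant doubles [11], quasi-likelihood estimation [12], and constraint sets that expand at a speed set by the noise density [6]. We also use the log-determinant bound of [13], a trace-of-inverse potential as in [14], and Le Cam's two-point method [15]. A conflict between accumulated and instantaneous loss is known for bandits [16], and a square-root exploration balance is known for linear quadratic control [17].

Our estimator, unlike those of [1, 5, 7], is not recursive: it is recomputed from stored data $O(\ln k)$ times up to time $k$. We determine orders of convergence but not constants, and we do not treat plants with poles.

Section 2 states the problem and Section 3 the algorithm. Section 4 proves the upper and lower bounds, Section 5 evaluates them on examples, and Section 6 concludes.

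**Notations.** $\|\cdot\|$ and $\|\cdot\|_1$ are the Euclidean and $\ell^1$ norms, $\|X\|_{L^p}=(\mathbb E\|X\|^p)^{1/p}$, and $\langle j\rangle=1+|j|$. Matrix inequalities are in the positive semidefinite order. On sequences, $z$ acts as the backward shift. The letters $c,K$ denote positive deterministic constants that may change from line to line. They may depend on the problem data and on exponents $p,q$, but not on time indices. "Almost every $\theta$" refers to Lebesgue measure.

## 2 Problem formulation

For a known $n\ge1$, consider

$$y(k)=\phi^\top(k)\theta+w(k),\qquad \phi(k)=[u(k),\dots,u(k-n+1)]^\top,\qquad k\ge1, \tag{1}$$

where $u(k)=0$ for $k\le0$ and $\theta\in\mathbb R^n$ is unknown. The sensor has known thresholds $C_1<\dots<C_m$, $m\ge1$, and reports

$$S(k)=\sum_{l=1}^m I_{\{y(k)>C_l\}}. \tag{2}$$

For $\vartheta\in\mathbb R^n$ put $Q_\vartheta(z)=\sum_{l=1}^n\vartheta(l)z^{l-1}$, and let

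$$\Theta=\{\vartheta:\ Q_\vartheta(z)\ne0\text{ for }|z|=1\}.$$

**Assumption 1.** The reference is a known deterministic sequence with $|y^*(k)|\le\bar y$. We set $y^*(k)=0$ for $k\le0$.

**Assumption 2.** $\theta\in\Theta$.

**Assumption 3.** The $w(k)$ are i.i.d. with mean zero and variance $\sigma^2<\infty$. Their distribution function $F$ is known and has a density $f$ that is bounded away from zero on every bounded interval.

The next assumption is used only for lower bounds.

**Assumption 4.** There is $\kappa>0$ such that $\int\big(\sqrt{f(x+t)}-\sqrt{f(x)}\big)^2dx\le\kappa t^2$ for all $t$.

It holds when $f$ is absolutely continuous with finite Fisher information, for example for Gaussian, logistic and Laplace noise.

A controller chooses $u(k)$ from the reference and the observations before time $k$. Its excess tracking error is

$$D(k)=J(k)-\sigma^2=\mathbb E\big(\phi^\top(k)\theta-y^*(k)\big)^2. \tag{3}$$

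**Remark 1.** Assumption 2 allows unstable zeros, an unknown delay and an overestimated order. It cannot be dropped. Suppose that $Q_\theta(e^{-\mathrm i\omega})=0$, $y^*(k)=\cos\omega k$ and $\sup_k\mathbb Eu^2(k)<\infty$. Then $\sum_{k=1}^Ne^{-\mathrm i\omega k}\phi^\top(k)\theta$ reduces to boundary terms and is bounded in $L^2$. On the other hand, $|\sum_{k=1}^Ne^{-\mathrm i\omega k}y^*(k)|\ge N/2-K$. Hence $\limsup_kD(k)\ge1/4$, even if $\theta$ is known.

A *rate* is a nonincreasing sequence $\rho_k\in(0,1]$ with $\rho_k\to0$ and $\inf_k\rho_{2k}/\rho_k>0$. Let $Y(k)=[y^*(k),\dots,y^*(k-n+1)]^\top$. Given a rate $\rho$, define

$$R_k=1+\sum_{i=1}^k\rho_i,\qquad V_k=R_kI+\sum_{i=1}^kY(i)Y^\top(i),\qquad \lambda_k=\lambda_{\min}\Big(\sum_{i=1}^kY(i)Y^\top(i)\Big). \tag{4}$$

Thus $\lambda_{\min}(V_k)=R_k+\lambda_k$. For $k\le0$ put $\rho_k=\rho_1$, $R_k=1$ and $V_k=I$. There is $q_0$, depending on the rate, such that for all integers $i,k$,

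$$\rho_i\le K\langle k-i\rangle^{q_0}\rho_k,\qquad R_i\le\langle k-i\rangle R_k,\qquad V_i\le K\langle k-i\rangle V_k. \tag{5}$$

The first inequality follows from the doubling condition, since $k/i\le\langle k-i\rangle$ for $1\le i\le k$. The other two hold because the increments are bounded, $R_k\ge1$ and $V_k\ge I$.

**Problem 1.** Let $\rho,r$ be rates. A controller *attains $(\rho,r)$ at $\theta$* if

$$\sup_k\mathbb Eu^2(k)<\infty,\qquad \sum_{i=1}^kD(i)=O(R_k),\qquad D(k)=O(r_k), \tag{6}$$

with constants that may depend on $\theta$. It *attains $\rho$* if it attains $(\rho,\rho)$, in which case the middle requirement is redundant. Determine which rates can be attained without knowledge of $\theta$.

The answer will be the condition

$$Y^\top(k)V_k^{-1}Y(k)=O(r_k). \tag{7}$$

It involves only the reference, the order and the rates.

## 3 Adaptive control algorithm

For $\vartheta\in\Theta$, let $1/Q_\vartheta(z)=\sum_{j\in\mathbb Z}g_j(\vartheta)z^j$ be the Laurent expansion on the unit circle. We apply this two-sided filter, at an estimated parameter, to a slightly perturbed reference. Define

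$$G(x)=\sum_{l=1}^m\big(1-F(C_l-x)\big),\qquad \gamma(x)=\min\Big\{1,\ \inf_{|a|\le x}\sum_{l=1}^mf(C_l-a)\Big\}.$$

The conditional mean of $S(k)$ given the past is $G(\phi^\top(k)\theta)$. Every secant of $G$ on $[-x,x]$ has slope at least $\gamma(x)>0$. Let $\Psi$ be a primitive of $G$. For integers $L\ge1$ put

$$\Omega_L=\Big\{\vartheta:\ \|\vartheta\|_1\le L,\ \min_{|z|=1}|Q_\vartheta(z)|\ge1/L\Big\}.$$

These sets are nonempty, compact and increasing. Every compact subset of $\Theta$ lies in one of them.

The design parameter is a rate $\rho$ such that

$$R_k\to\infty,\qquad \ln\det V_k=O(R_k). \tag{8}$$

Since $\det V_k\le(Kk)^n$, condition (8) holds for every bounded reference when $\inf_kk\rho_k>0$.

**Step 1 (Update times).** Let $t_0=0$, and let $t_{s+1}$ be the least multiple $t$ of $n$ with $\det V_t\ge2\det V_{t_s}$. Call $(t_s,t_{s+1}]$ epoch $s$. Put

$$T_s=\{i:\ t_s+2n<i\le t_{s+1}\},\qquad T=\bigcup_sT_s.$$

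**Step 2 (Probing).** Let $v(k)=y^*(k)+d(k)$, with $d(k)=0$ for $k\le0$, and write

$$Z(k)=[v(k),\dots,v(k-n+1)]^\top,\qquad U_k=I+\sum_{i\in T,\ i\le k}Z(i)Z^\top(i). \tag{9}$$

For $t=0,n,2n,\dots$, let $\mathbf Y_t=[Y(t+1),\dots,Y(t+n)]$. Set $d(t+2)=\dots=d(t+n)=0$ and, with $\operatorname{sgn}0=1$,

$$d(t+1)=\begin{cases}\sqrt{\rho_{t+1}}\ \operatorname{sgn}\operatorname{tr}(U_t^{-2}\mathbf Y_t),&\text{if }R_t\operatorname{tr}U_t^{-1}>1,\\ 0,&\text{otherwise.}\end{cases} \tag{10}$$

**Step 3 (Identification).** Let $\ell_s=\max\{1,\ln R_{t_s}\}$. Let $L_s$ be the largest integer $L\ge1$ with $L^4\le\ell_s\gamma(L^5)$, or $L_s=1$ if there is none. At time $t_s$ solve the strictly convex problem

$$\bar\theta_s=\arg\min_{\|\vartheta\|_1\le L_s}\Big\{\tfrac12\|\vartheta\|^2+\sum_{i=1}^{t_s}\big[\Psi(\phi^\top(i)\vartheta)-S(i)\phi^\top(i)\vartheta\big]\Big\}. \tag{11}$$

Let $\theta_s$ minimize $\|V_{t_s}^{1/2}(\vartheta-\bar\theta_s)\|$ over $\vartheta\in\Omega_{L_s}$, with a fixed rule for ties. Put $\hat\theta(k)=\theta_s$ for $t_s\le k<t_{s+1}$.

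**Step 4 (Control input).** For $k$ in epoch $s$, apply

$$u(k)=\sum_{|j|\le\ln^2(k+1)}g_j(\theta_s)\,v(k-j). \tag{12}$$

Everything in Steps 1 and 2 is deterministic, and so is $L_s$. The input $u(k)$ uses observations before time $k$ and at most $\ln^2(k+1)+n$ future reference values. The sequence $L_s$ is nondecreasing, tends to infinity and satisfies $L_s^4\le\ell_s$. If $L_s\ge2$, then also $\gamma(L_s^5)\ge1/\ell_s$.

## 4 Main results

We first establish two deterministic properties of the algorithm. We then prove the upper bounds, the lower bounds and the resulting characterization.

**Proposition 1.** For $\vartheta\in\Omega_L$,

$$|g_j(\vartheta)|\le2L\,e^{-|j|/(4nL^2)},\qquad \sum_j|g_j(\vartheta)|\le18nL^3. \tag{13}$$

Under Assumptions 1 and 3 and condition (8), for $k$ in epoch $s$ and every $q\ge1$,

$$u(k)=\sum_{j\in\mathbb Z}g_j(\theta_s)v(k-j)+\xi(k),\qquad |\xi(k)|\le Kk^{-q}. \tag{14}$$

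*Proof.* Put $a=1/(4nL^2)$. For $e^{-a}\le|z|\le e^a$,

$$|Q_\vartheta(z)-Q_\vartheta(z/|z|)|\le L(e^{na}-1)\le2naL=1/(2L).$$

Thus $|1/Q_\vartheta|\le2L$ on this annulus, and Cauchy's estimates give the first bound. Summing it gives $2L(1+2/a)\le18nL^3$.

In epoch $s$ we have $L_s^4\le\ell_s\le\ln(k+2)$. Since $|v|\le\bar y+1$,

$$|\xi(k)|\le K\ln(k+2)\exp\Big(-\frac{\ln^2(k+1)}{4n\sqrt{\ln(k+2)}}\Big),$$

which proves (14). ∎

**Proposition 2.** Under Assumption 1 and condition (8), the following hold.

i) $s\le KR_{t_s}$, and $V_k\le KV_{t_s}$ for $t_s\le k\le t_{s+1}$.

ii) For all $k\ge0$,

$$cV_k\le U_k\le I+\sum_{i=1}^kZ(i)Z^\top(i)\le KV_k. \tag{15}$$

iii) If $d(k)\ne0$, then $\lambda_k\le KR_k$.

*Proof.* i) The first claim follows from $2^s\le\det V_{t_s}$ and (8). For $t=t_{s+1}-n$, the eigenvalues of $V_{t_s}^{-1}V_t$ are at least one and their product is less than two. Hence $V_t\le2V_{t_s}$, and (5) gives the second claim.

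ii) We have $\sum_{i\le k}\|Z(i)-Y(i)\|^2\le nR_k$, which gives the last inequality of (15). The middle one is immediate.

By i), at most $KR_k$ times in $[1,k]$ lie outside $T$. Since $\rho$ decreases to zero and $R_k\to\infty$,

$$\sum_{1\le i\le k,\ i\notin T}\rho_i\le\sum_{1\le i\le KR_k}\rho_i=o(R_k). \tag{16}$$

Put $\pi_t=1/\operatorname{tr}U_t^{-1}$. This sequence is nondecreasing, $\pi_0=1/n$, and $\pi_t\le\lambda_{\min}(U_t)\le n\pi_t$.

The set $T$ is a union of blocks $(t,t+n]$ with $t$ a multiple of $n$. Consider such a block with $\pi_t<R_t$, so that a pulse is applied. Then

$$X:=[Z(t+1),\dots,Z(t+n)]=\mathbf Y_t+d(t+1)I.$$

The sign in (10) makes the cross term in $\operatorname{tr}(X^\top U_t^{-2}X)$ nonnegative, so

$$\operatorname{tr}(X^\top U_t^{-2}X)\ge\rho_{t+1}\operatorname{tr}U_t^{-2}\ge\rho_{t+1}/(n\pi_t^2).$$

The matrix $X$ is bounded and $U_t\ge I$. The matrix inversion lemma therefore gives

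$$\frac1{\pi_t}-\frac1{\pi_{t+n}}=\operatorname{tr}\big[(I+X^\top U_t^{-1}X)^{-1}X^\top U_t^{-2}X\big]\ge\frac{c\rho_{t+1}}{\pi_t^2}.$$

Hence $\pi_{t+n}-\pi_t\ge c\sum_{i=t+1}^{t+n}\rho_i$.

Now let $t$ be any multiple of $n$. Let $t'\le t$ be the last multiple of $n$ with $\pi_{t'}\ge R_{t'}$, or $t'=0$ if there is none. In either case $\pi_{t'}\ge R_{t'}/n$. By (16),

$$\pi_t\ge\frac{R_{t'}}n+c\sum_{t'+n<i\le t,\ i\in T}\rho_i\ge c\big(R_t-n-o(R_t)\big).$$

Together with $U_k\ge I$ and (5), this gives $U_k\ge cR_kI$ for all $k$. Finally, separating the times inside and outside $T$,

$$\sum_{i=1}^kY(i)Y^\top(i)\le2U_k+KR_kI\le KU_k.$$

This proves the first inequality of (15).

iii) If $d(k)\ne0$, then $\lambda_{\min}(U_{k-1})\le n\pi_{k-1}<nR_{k-1}$. Apply (15) and (5). ∎

Write $\tilde\theta(k)=\hat\theta(k)-\theta$.

**Theorem 1.** Under Assumptions 1–3 and condition (8), for every $p\ge2$,

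$$\sup_k\big\|V_k^{1/2}\tilde\theta(k)\big\|_{L^p}<\infty. \tag{17}$$

In particular,

$$\mathbb E\|\tilde\theta(k)\|^2=O\Big(\frac1{R_k+\lambda_k}\Big).$$

Moreover, $\sup_k\mathbb Eu^2(k)<\infty$. Almost surely, $\hat\theta(k)\to\theta$, the input is bounded, and the constraint and the projection in Step 3 are active only finitely often.

*Proof.* Choose $\delta>0$ and an integer $L_*\ge18n(\bar y+1)$ such that $\Omega_{L_*}$ contains the closed ball of radius $\delta$ about $\theta$. Choose $s_0$ with $L_{s_0}\ge L_*$.

Call $s$ *bad* if $s\ge s_0$ and $\|\bar\theta_s-\theta\|>\delta$. Put $\Lambda_s=\ell_s$ if $s$ is bad and $\Lambda_s=1$ otherwise, with $\Lambda_{-1}=1$. If $s\ge s_0$ is not bad, then $\theta_s=\bar\theta_s\in\Omega_{L_*}$. Thus $\theta_s\in\Omega_{L_{s_0}}$ whenever $s$ is not bad. From (13) and $L_s^4\le\ell_s$ we obtain, for all $s\ge0$ and $q\ge1$,

$$\|\theta_s\|_1\le K\Lambda_s,\qquad |g_j(\theta_s)|\le K\Lambda_s^q\langle j\rangle^{-q}. \tag{18}$$

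Fix $s\ge s_0$, and write $W=V_{t_s}$ and $x=\bar\theta_s-\theta$.

*(a) The optimality condition.* Let $b_i$ be the secant slope of $G$ between $\phi^\top(i)\theta$ and $\phi^\top(i)\bar\theta_s$, with $b_i=1$ if these points coincide. Put

$$A=I+\sum_{i=1}^{t_s}b_i\phi(i)\phi^\top(i),\qquad M=\sum_{i=1}^{t_s}\phi(i)\big[S(i)-G(\phi^\top(i)\theta)\big].$$

The gradient of the objective in (11) at $\bar\theta_s$ is $Ax+\theta-M$. Since $\theta$ is feasible,

$$x^\top Ax\le x^\top(M-\theta)\le\|W^{1/2}x\|\big(\|W^{-1/2}M\|+\|\theta\|\big). \tag{19}$$

*(b) A lower bound for $A$.* Let $0\le\nu<s$ and $t_\nu+n<i\le t_{\nu+1}$. All entries of $\phi(i)$ are then computed from $\theta_\nu$. Suppose that $L\ge L_*$, $\theta_\nu\in\Omega_L$ and $\|\bar\theta_s\|_1\le L$. By (13), both points defining $b_i$ have modulus at most $18n(\bar y+1)L^4\le L^5$, so $b_i\ge\gamma(L^5)$.

We may take $L=L_s$ if $s$ is bad, $L=L_\nu$ if $\nu$ is bad and $s$ is not, and $L=L_{s_0}$ otherwise. In all three cases,

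$$b_i\ge c/(\Lambda_\nu\Lambda_s). \tag{20}$$

Put $\Delta_\nu=\sum_{i\in T_\nu}Z(i)Z^\top(i)$ and $\Delta_{-1}=I$, so that $\sum_{\nu=-1}^{s-1}\Delta_\nu=U_{t_s}$. For $i\ge n$ let $\Xi(i)=[\xi(i),\dots,\xi(i-n+1)]^\top$, which satisfies $\|\Xi(i)\|\le K/i$. Applying $Q_{\theta_\nu}(z)$ to (14) gives

$$Z(i)=\sum_{l=0}^{n-1}\theta_\nu(l+1)\big[\phi(i-l)-\Xi(i-l)\big],\qquad i\in T_\nu.$$

By the Cauchy–Schwarz inequality and (18),

$$\Delta_\nu\le K\Lambda_\nu^2\sum_{t_\nu+n<i\le t_{\nu+1}}\big[\phi(i)\phi^\top(i)+i^{-2}I\big].$$

Divide by $\Lambda_\nu^3$, sum over $\nu$ and use (20). This yields

$$\sum_{\nu=-1}^{s-1}\Lambda_\nu^{-3}\Delta_\nu\le K\Lambda_sA.$$

The weights $\omega_\nu=\operatorname{tr}(U_{t_s}^{-1}\Delta_\nu)$ are deterministic and nonnegative, and they sum to $n$. Put $H_s=\sum_{\nu=-1}^{s-1}\omega_\nu\Lambda_\nu^3$. If $a^\top U_{t_s}a=1$, then $a^\top\Delta_\nu a\le\omega_\nu$, and therefore

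$$1\le\Big(\sum_\nu\Lambda_\nu^{-3}a^\top\Delta_\nu a\Big)\Big(\sum_\nu\Lambda_\nu^{3}a^\top\Delta_\nu a\Big)\le K\Lambda_sH_s\,a^\top Aa.$$

By (15), $A\ge cW/(\Lambda_sH_s)$. Inserting this in (19) gives

$$\|W^{1/2}x\|\le K\Lambda_sH_s\big(1+\|W^{-1/2}M\|\big). \tag{21}$$

*(c) The noise term.* For $p\ge2$ let $\mu_s(p)=\max_{\nu\le s}\|\Lambda_\nu^3\|_{L^p}\ge1$. The matrix $W$ is deterministic, and the innovations $S(i)-G(\phi^\top(i)\theta)$ are martingale differences bounded by $m$. Burkholder's inequality [18, Theorem 2.10] bounds the $L^p$ norm of a martingale by a constant times that of its square function. Combined with Minkowski's inequality, it gives

$$\|W^{-1/2}M\|_{L^p}^2\le K\sum_{i=1}^{t_s}\|W^{-1/2}\phi(i)\|_{L^p}^2.$$

Exactly $ns$ of these times are among the first $n$ of an epoch. By (18) with $q=3$, they contribute at most $Kns\,\mu_s(p)^2/R_{t_s}$. This is at most $K\mu_s(p)^2$ by Proposition 2 i).

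At any other time $i$, in epoch $\nu$ say, $\phi(i)=\sum_jg_j(\theta_\nu)Z(i-j)+\Xi(i)$. Hence

$$\|W^{-1/2}\phi(i)\|_{L^p}\le K\mu_s(p)\sum_j\langle j\rangle^{-3}\|W^{-1/2}Z(i-j)\|+K/i.$$

By (15) and (5),

$$\sum_{i=1}^{t_s}\|W^{-1/2}Z(i-j)\|^2\le K\operatorname{tr}\big(W^{-1}V_{t_s+|j|}\big)\le K\langle j\rangle.$$

Minkowski's inequality in the index $i$ now gives $\|W^{-1/2}M\|_{L^p}\le K\mu_s(p)$. Also $\|\Lambda_s\|_{L^p}\le\mu_s(p)$ and $\|H_s\|_{L^p}\le n\mu_s(p)$. Hölder's inequality applied to (21) yields

$$\big\|V_{t_s}^{1/2}(\bar\theta_s-\theta)\big\|_{L^p}\le K\mu_s(3p)^3. \tag{22}$$

*(d) Removing the factor $\mu_s$.* First use the deterministic bound $\mu_s(p)\le\ell_s^3$. Markov's inequality and (22) with $p=5$ give

$$\mathbb P(s\text{ is bad})\le K\ell_s^{45}R_{t_s}^{-5/2}\le KR_{t_s}^{-2}.$$

Consequently, for every $p$,

$$\mathbb E\Lambda_s^p\le1+K\ell_s^pR_{t_s}^{-2}\le K. \tag{23}$$

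Thus $\mu_s(p)$ is bounded in $s$, and so is the right side of (22).

Since $\theta\in\Omega_{L_s}$, the definition of $\theta_s$ gives $\|W^{1/2}(\theta_s-\theta)\|\le2\|W^{1/2}x\|$. The finitely many estimates with $s<s_0$ are bounded deterministically. Proposition 2 i) now proves (17).

Finally, $\mathbb E\|\bar\theta_s-\theta\|^4\le KR_{t_s}^{-2}\le Ks^{-2}$ is summable. Hence $\bar\theta_s\to\theta$ almost surely, and only finitely many $s$ are bad. The remaining assertions follow from $L_s\to\infty$, from (23), and from the bound $|u(k)|\le K\Lambda_s^3$ in epoch $s$. ∎

**Theorem 2.** Under Assumptions 1–3 and condition (8), the controller (12) has the following properties.

i) $D(k)=O\big(\rho_k+1/(R_k+\lambda_k)\big)$, so that $J(k)\to\sigma^2$. Also $\sum_{i=1}^kD(i)=O(R_k)$.

ii) If $r$ is a rate with $\rho_k=O(r_k)$ and (7) holds, then the controller attains $(\rho,r)$ at $\theta$.

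iii) With $\rho_k=k^{-1/2}$, for every bounded reference,

$$\mathbb E\|\tilde\theta(k)\|^2+J(k)-\sigma^2=O\Big(\frac1{\sqrt k+\lambda_k}\Big).$$

*Proof.* Let $u^\circ(k)=\sum_jg_j(\theta)v(k-j)$, so that $Q_\theta(z)u^\circ=v$. Let $\tilde g_{s,j}$ be the Laurent coefficients of $1/(Q_{\theta_s}Q_\theta)$. Since $g_j(\theta)$ decays exponentially, (18) gives $|\tilde g_{s,j}|\le K\Lambda_s^q\langle j\rangle^{-q}$.

We have $1/Q_{\theta_s}-1/Q_\theta=-Q_{\theta_s-\theta}/(Q_{\theta_s}Q_\theta)$. By (14), for $k$ in epoch $s$,

$$u(k)-u^\circ(k)=\xi(k)-\sum_j\tilde g_{s,j}\,(\theta_s-\theta)^\top Z(k-j).$$

Put $\zeta_i=Z^\top(i)V_i^{-1}Z(i)$, which vanishes for $i\le0$. By (5) and Proposition 2 i),

$$|(\theta_s-\theta)^\top Z(k-j)|\le K\big(\langle j\rangle\zeta_{k-j}\big)^{1/2}\big\|V_{t_s}^{1/2}(\theta_s-\theta)\big\|.$$

By (17) and (23), the product $\Lambda_s^q\|V_{t_s}^{1/2}(\theta_s-\theta)\|$ is bounded in $L^2$. Moreover,

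$$\phi^\top(k)\theta-y^*(k)=d(k)+Q_\theta(z)(u-u^\circ)(k).$$

Since $q$ is arbitrary, we conclude that for every $q\ge3$ and $k\ge n$,

$$D(k)\le2d^2(k)+K\sum_j\langle j\rangle^{-q}\zeta_{k-j}+Kk^{-q}. \tag{24}$$

Enlarging $K$ covers $k<n$. We also have

$$\zeta_i\le2Y^\top(i)V_i^{-1}Y(i)+K\rho_i. \tag{25}$$

i) By (5), $\zeta_{k-j}\le K\langle j\rangle/(R_k+\lambda_k)$. As $R_k+\lambda_k\le Kk$, inequality (24) gives

$$D(k)\le2d^2(k)+K/(R_k+\lambda_k). \tag{26}$$

This proves the first claim. Next, $V_{i-1}\le V_i-Y(i)Y^\top(i)$ implies

$$Y^\top(i)V_i^{-1}Y(i)\le1-\frac{\det V_{i-1}}{\det V_i}\le\ln\frac{\det V_i}{\det V_{i-1}}.$$

By (25) and (8), $\sum_{i\le k}\zeta_i\le KR_k$. Hence $\sum_{i\le k}\zeta_{i-j}\le K\langle j\rangle R_k$, and summing (24) proves the second claim.

ii) Now (25) gives $\zeta_i\le Kr_i$. Apply (5) to the rate $r$, and take $q=q_0+3$ in (24). This yields $D(k)=O(r_k)$. The other requirements in (6) follow from i) and Theorem 1.

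iii) Here $\sqrt k\le R_k\le3\sqrt k$. By Proposition 2 iii), $d^2(k)\le K/(\sqrt k+\lambda_k)$ for all $k$. Apply (26) and Theorem 1. ∎

**Remark 2.** Positivity of $f$ on the whole line is used because no parameter bound is known. Suppose, as in [1], that a convex compact set $\Omega\subset\Theta$ containing $\theta$ is known and that $\lambda_k\ge ck$ for large $k$. Take $\rho_k=1/k$ and $d\equiv0$, minimize (11) over $\Omega$, and put $\theta_s=\bar\theta_s$. Then (15) holds, because only $O(\ln k)$ times are omitted from $U_k$. The proofs above apply with $\Lambda_s\equiv1$. They need a lower bound for $f$ only on an interval containing all the points $C_l-\phi^\top(i)\vartheta$, $\vartheta\in\Omega$, such as the interval used in [1]. Both $O(1/k)$ bounds therefore hold in the setting of [1], without its gain inequality.

For the lower bounds we enlarge the class of controllers. The input $u(k)$ may be any measurable function of the entire reference, the exact outputs $y(1),\dots,y(k-1)$, and an auxiliary random variable. This variable is independent of the noise and its law does not depend on $\theta$. Let $\mathcal F_k$ be generated by it and $y(1),\dots,y(k)$. Write $\mathbb E_\theta$ for expectation under the parameter $\theta$.

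**Lemma 1.** Let Assumptions 3 and 4 hold, and let $\theta'=\theta+h$ satisfy

$$\kappa\sum_{i=1}^k\mathbb E_\theta\big(h^\top\phi(i)\big)^2\le\frac1{100}.$$

Then, for every $\mathcal F_k$-measurable random vector $X$ and all constant vectors $a,a'$,

$$\|a-a'\|^2\le11\big(\mathbb E_\theta\|X-a\|^2+\mathbb E_{\theta'}\|X-a'\|^2\big).$$

*Proof.* The likelihood ratio on $\mathcal F_k$ is $\mathcal L=\prod_{i=1}^k(1+\chi_i)^2$, where

$$\chi_i=\Big(\frac{f(y(i)-\phi^\top(i)\theta')}{f(y(i)-\phi^\top(i)\theta)}\Big)^{1/2}-1.$$

Under $\theta$, the conditional mean of $(1+\chi_i)^2$ is one. Together with Assumption 4, this gives

$$-2\,\mathbb E_\theta[\chi_i\mid\mathcal F_{i-1}]=\mathbb E_\theta[\chi_i^2\mid\mathcal F_{i-1}]\le\kappa\big(h^\top\phi(i)\big)^2.$$

Thus $\mathbb E_\theta\sum_i\chi_i^2\le0.01$. Separating the martingale and predictable parts gives $\mathbb E_\theta|\sum_i\chi_i|\le0.1+0.005$.

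By Markov's inequality, both $\sum_i\chi_i^2\le1/4$ and $|\sum_i\chi_i|\le1/4$ hold with probability at least $1-0.04-0.42>1/2$. On this event $\mathcal L\ge1/e$, because $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$. Therefore

$$\mathbb E_\theta\|X-a\|^2+\mathbb E_{\theta'}\|X-a'\|^2\ge\tfrac12\|a-a'\|^2\,\mathbb E_\theta\min\{1,\mathcal L\}\ge\frac{\|a-a'\|^2}{4e}.$$

Since $4e<11$, the lemma follows. ∎

**Theorem 3.** Let Assumptions 1, 3 and 4 hold, and let $\rho,r$ be any rates. Suppose that a controller of the enlarged class attains $(\rho,r)$ at every point of a set $E_0\subset\Theta$ of positive measure. Then the following hold.

i) Condition (7) is satisfied.

ii) If also $D(k)=o(r_k)$ at every point of $E_0$, then $Y^\top(k)V_k^{-1}Y(k)=o(r_k)$.

iii) For any sequence of $\mathcal F_k$-measurable estimators $\check\theta(k)$ and almost every $\theta\in E_0$,

$$\limsup_{k\to\infty}\,(R_k+\lambda_k)\,\mathbb E_\theta\|\check\theta(k)-\theta\|^2>0.$$

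*Proof.* The expectations in (6) are Borel functions of $\theta$. Hence $E_0$ contains a compact set $E$ of positive measure on which (6) holds for all $k$ with one common constant. This set lies in some $\Omega_L$, and all constants below are uniform on $E$.

By Steinhaus's theorem, the difference set of a set of positive measure contains a neighborhood of zero. So there is $\eta_0>0$ such that every $h$ with $\|h\|\le\eta_0$ equals $\theta'-\theta$ for some $\theta,\theta'\in E$.

For $\theta\in E$ define the deterministic sequence $\bar u_\theta(i)=\sum_jg_j(\theta)y^*(i-j)$. The input is bounded in $L^2$, so

$$u(i)-\bar u_\theta(i)=\sum_jg_j(\theta)\big[\phi^\top(i-j)\theta-y^*(i-j)\big],\qquad i\in\mathbb Z.$$

The bracket vanishes for $i-j\le0$ and otherwise has second moment $D(i-j)$. By the Cauchy–Schwarz inequality, (13), (6) and (5),

$$\mathbb E_\theta\big(u(i)-\bar u_\theta(i)\big)^2\le Kr_i,\qquad \sum_{i\le k}\mathbb E_\theta\big(u(i)-\bar u_\theta(i)\big)^2\le KR_k. \tag{27}$$

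For any $h\in\mathbb R^n$,

$$h^\top\phi(i)=\sum_jg_j(\theta)\,h^\top Y(i-j)+Q_h(z)(u-\bar u_\theta)(i).$$

Using (27) and (5) again,

$$\sum_{i=1}^k\mathbb E_\theta\big(h^\top\phi(i)\big)^2\le K\sum_j|g_j(\theta)|\,h^\top V_{k+|j|}h+KR_k\|h\|^2\le K\,h^\top V_kh. \tag{28}$$

Fix $\eta\in(0,\eta_0]$ with $\kappa K\eta^2\le1/100$, where $K$ is the last constant in (28). If $h^\top V_kh=\eta^2$, then $\|h\|\le\eta_0$. Thus $h=\theta'-\theta$ with $\theta,\theta'\in E$, and Lemma 1 applies to this pair at time $k$.

i) Take $X=u(i)$ in Lemma 1. By (27),

$$|\bar u_\theta(i)-\bar u_{\theta'}(i)|^2\le Kr_i,\qquad i\le k.$$

Since $Q_\theta(z)\bar u_\theta=Q_{\theta'}(z)\bar u_{\theta'}=y^*$, we have

$$h^\top Y(k)=Q_\theta(z)Q_{\theta'}(z)(\bar u_\theta-\bar u_{\theta'})(k).$$

The right side involves only the times $k-2n+2,\dots,k$. Hence $(h^\top Y(k))^2\le Kr_k$. Maximizing over all $h$ with $h^\top V_kh=\eta^2$ gives $\eta^2Y^\top(k)V_k^{-1}Y(k)\le Kr_k$.

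ii) By Egorov's theorem, on a subset of positive measure we have $D(k)=O(\beta_kr_k)$ for some nonincreasing sequence $\beta_k\in(0,1]$ tending to zero. The larger sequence $\beta'_k=k^{-1}\max_{1\le i\le k}i\beta_i$ is also nonincreasing and tends to zero, and $\beta'_{2k}\ge\beta'_k/2$. Thus $\beta'r$ is a rate. Apply i) to $(\rho,\beta'r)$.

iii) Suppose that the quantity in iii) tends to zero on a subset of $E_0$ of positive measure. By Egorov's theorem we may choose $E$ so that the convergence is uniform on $E$. Take $h$ along an eigenvector for the least eigenvalue of $V_k$, so that $\|h\|^2=\eta^2/(R_k+\lambda_k)$. Lemma 1 with $X=\check\theta(k)$ gives

$$\eta^2\le22\,(R_k+\lambda_k)\sup_{\theta\in E}\mathbb E_\theta\|\check\theta(k)-\theta\|^2\to0,$$

a contradiction. ∎

**Theorem 4.** Let Assumptions 1, 3 and 4 hold, and let $\rho$ be any rate. Consider the condition

$$Y^\top(k)\Big(I+\sum_{i=1}^k\big[Y(i)Y^\top(i)+\rho_iI\big]\Big)^{-1}Y(k)=O(\rho_k). \tag{29}$$

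i) If (29) holds, one controller using only the quantized observations attains $\rho$ at every $\theta\in\Theta$.

ii) If (29) fails, every controller fails to attain $\rho$ at almost every $\theta\in\Theta$, even if it observes the exact outputs.

If $\inf_kk\rho_k>0$ and $r$ is a rate with $\rho_k=O(r_k)$, the same alternative holds for $(\rho,r)$, with (7) in place of (29).

*Proof.* Part ii) is Theorem 3 i) with $r=\rho$. For i), concavity of $\ln\det$ and (5) give

$$\ln\frac{\det V_k}{\det V_{k-1}}\le\operatorname{tr}\big[V_{k-1}^{-1}(V_k-V_{k-1})\big]\le K\,Y^\top(k)V_k^{-1}Y(k)+\frac{n\rho_k}{R_{k-1}}. \tag{30}$$

Hence (29) implies $\ln\det V_k=O(R_k)$.

If $R_k\to\infty$, then (8) holds and Theorem 2 ii) applies. If $R_k$ is bounded, then $\det V_k$ is bounded, and so is $V_k$ because $V_k\ge I$. In that case (29) gives $y^*(k)^2=O(\rho_k)$, and the input $u\equiv0$ attains $\rho$.

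For the last assertion, $\inf_kk\rho_k>0$ implies (8). Combine Theorem 2 ii) with Theorem 3 i). ∎

## 5 Examples

We now evaluate the criterion analytically, under Assumptions 1–4. A performance is called *impossible* if no controller achieves it, with mean square bounded inputs, on a subset of $\Theta$ of positive measure.

**Example 1 (Exciting references).** Suppose $\lambda_k\ge ck$ for large $k$. This is weaker than the sliding-window condition of [1]. Theorem 2 iii) gives

$$\mathbb E\|\tilde\theta(k)\|^2+D(k)=O(1/k),$$

and by Proposition 2 iii) only finitely many probing pulses are applied.

The order $1/k$ is optimal. More generally, $D(k)=o(1/k)$ is impossible whenever $\sum_{i\le k}y^*(i)^2\ge k^a$ for some $a>0$ and infinitely many $k$. Otherwise, Theorem 3 ii) with $\rho_k=r_k=1/k$, followed by (30), would give $\ln\det V_k=o(\ln k)$. This contradicts $\det V_k\ge\sum_{i\le k}y^*(i)^2$.

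**Example 2 (Quasi-periodic references).** For $k\ge1$, let $y^*(k)=\sum_l\alpha_le^{\mathrm i\omega_lk}$ be a real finite sum with frequencies distinct modulo $2\pi$. For $x\in\mathbb R^n$ and $k\ge n$,

$$x^\top Y(k)=\sum_lb_le^{\mathrm i\omega_lk},\qquad b_l=\alpha_lQ_x(e^{-\mathrm i\omega_l}).$$

Consequently,

$$(x^\top Y(k))^2\le K\sum_l|b_l|^2,\qquad x^\top V_kx\ge(k-K)\sum_l|b_l|^2.$$

Thus (29) holds with $\rho_k=1/k$, and the controller of Section 3 gives $D(k)=O(1/k)$.

With fewer than $n$ frequencies, $\lambda_k$ is bounded. The estimation error is then $O(1/\ln k)$ by Theorem 1. By Theorem 3 iii), an estimation error $o(1/\ln k)$ together with $D(k)=O(1/k)$ is impossible.

**Example 3 (Every exponent between $1/2$ and $1$).** Fix $a\in(0,1]$. Let $y^*(k)=1$ at the times $k=n\lceil j^{1/a}\rceil$, $j\ge1$, and $y^*(k)=0$ otherwise. The Gram matrix of the reference is diagonal, with entries $(k/n)^a+O(1)$.

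Put $\alpha=\max\{a,1/2\}$. Theorem 2 iii) gives $D(k)=O(k^{-\alpha})$. For $\rho_k=r_k=k^{-\alpha}$ we have $V_k\le Kk^\alpha I$, so $Y^\top(k)V_k^{-1}Y(k)\ge ck^{-\alpha}$ whenever $y^*(k)=1$. By Theorem 3 ii), $D(k)=o(k^{-\alpha})$ is impossible. In particular, the guarantee $O(k^{-1/2})$ for all bounded references cannot be improved, for any order $n$.

**Example 4 (Regret against instantaneous error).** Let $y^*(k)=1$ at the times $k=n2^j$, $j\ge1$, and $y^*(k)=0$ otherwise. If $\inf_kk\rho_k>0$, then $V_k\le KR_kI$. Apply Theorem 3 ii) with the rate $r_k=1/R_k$. It shows that the combination

$$\sum_{i\le k}D(i)=O(R_k),\qquad D(k)=o(1/R_k)$$

is impossible.

Theorem 2 i) matches this bound. The choice $\rho_k=k^{b-1}$, $0<b\le1/2$, gives regret $O(k^b)$ and $D(k)=O(k^{-b})$. The choice $\rho_k=1/k$ gives regret $O(\ln k)$ and $D(k)=O(1/\ln k)$. For this reference, insisting on logarithmic regret therefore degrades the best instantaneous rate from $k^{-1/2}$ to $1/\ln k$.

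## 6 Conclusion

For FIR plants without zeros on the unit circle, bounded deterministic references with preview, and noise satisfying Assumptions 3 and 4, condition (29) decides which tracking rates are attainable with mean square bounded inputs. The condition does not involve the thresholds, so a single fixed threshold permits the same rates as exact measurements. One controller, with no prior parameter set, attains $O(1/k)$ for exciting references and $O(k^{-1/2})$ for all bounded references, and both orders are optimal.

It remains open whether a recursive estimator with fixed memory can attain all the rates allowed by (29), what the optimal constants are, and what form the condition takes for plants with poles.
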